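\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sone}{\mathbb S^1}
\newcommand{\X}{\mathbf X}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\bigO}{\mathcal O}

\title{The Attractor of a Ring of Weakly Coupled Oscillators\\ with Large Delay and Unimodal Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a one-way ring of $n\ge2$ identical oscillators whose delay is of the order of the inverse coupling strength. The case $n=2$ is a mutually coupled pair. Assume that the interaction function has exactly two critical points per period, that the scaled delay exceeds an explicit bound, and that the phase shift avoids an explicit set whose measure tends to zero as the delay grows. We prove that the flow on the global attractor of the delayed phase model, modulo rotation, is topologically conjugate to $n$ \emph{uncoupled} scalar equations on an explicit cubical complex. The coordinates are the times at which the links slip. We then prove that, for fixed scaled delay and phase shift and sufficiently weak coupling, the complete solutions of the unreduced system near the limit cycles form the product of this complex with a circle, and obey the same uncoupled equations. This determines all periodic orbits near the cycles, their stability and all connections between them. The description survives small detuning and weak additional links.
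\end{abstract}

\section{Introduction}

Weakly interacting oscillators serve as models of neural circuits, lasers and electronic clocks. In such systems a signal may spend many periods in transit, and one would like to know what this does to the long-term behaviour. We address the question for the ring
\begin{equation}\label{full}
\frac{d\X_i}{d\rho}=\F(\X_i(\rho))+\epsilon\,\G\big(\X_i(\rho),\X_{i-1}(\rho-\tau)\big)
+\epsilon\mu\,\mathbf R_i\big(\X(\rho),\X(\rho-\tau)\big),\qquad \X_i\in\R^d,
\end{equation}
where indices are taken modulo $n\ge2$ and all functions are $C^\infty$. The uncoupled equation is assumed to have an exponentially stable limit cycle $\gamma$, and time is scaled so that its period is $2\pi$. The main case is $\mu=0$. The arbitrary terms $\mathbf R_i$ allow for detuning and for further connections.

If $\tau$ is fixed and $\epsilon$ is small, the dynamics takes place on an invariant $n$-torus, and the equations on this torus can be computed to any order \cite{BRW}. If instead $\eta=\epsilon\tau$ is of order one, Izhikevich's reduction \cite{Izh} leads, for $\mu=0$ and in the slow time $t=\epsilon\rho$, to the phase model
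\begin{equation}\label{phase}
\frac{d\varphi_i}{dt}=H\big(\varphi_{i-1}(t-\eta)-\varphi_i(t)-\zeta\big),\qquad \zeta\equiv\tau \pmod{2\pi}.
\end{equation}
This model is still infinite-dimensional, and its feedback is not monotone.

Most work on \eqref{phase} concerns individual phase-locked solutions. Schuster and Wagner \cite{SW} found that they coexist at several frequencies when $n=2$ and $H=\sin$. Their linear stability in rings and other networks is treated in \cite{ES,DHuys,PYPT}. Convergence to locking in delayed Kuramoto networks has been proved for small delays and restricted initial phases \cite{CP,CCCP}. Al-Darabsah and Campbell \cite{AC} analysed the pair with a general function $H$. They determined the linear stability of every locked solution and showed that the characteristic equation has no nonzero imaginary root. For Morris--Lecar oscillators with large delay, the out-of-phase solutions that they computed were all unstable. They suggested that small Fourier modes of $H$ have little effect on the picture, and they proposed the study of symmetric cluster solutions at large delay, which are understood for small delay \cite{CW}.

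These results leave open how the many locked solutions fit together, and what replaces the invariant torus. Global descriptions of this kind are known for some scalar delay equations with positive or negative feedback \cite{KWW,MM} and for scalar parabolic equations \cite{FR}. Among oscillator networks, the closest result we know is the analysis of the all-to-all Kuramoto model without delay by Burns, Malajovich, Pugh, Rajapakse and Smale \cite{BMPRS}, where a product of scalar gradient flows also serves as the model.

We have two aims. The first is to find the global attractor of \eqref{phase} and the flow on it. Suppose that $H$ is unimodal, that $\eta$ is large, and that $\zeta$ lies outside a small exceptional set; the precise conditions are (A1)--(A4) below. Theorem~\ref{thm:phase} shows that the flow on the attractor, modulo rotation, is then conjugate to
\begin{equation}\label{model}
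\frac{dx_i}{dt}=-\sin 2\pi x_i,\qquad i=1,\dots,n,
\end{equation}
on a complex $\K$ of unit cubes. The oscillators, the coupling and the delay enter only through one integer, the thickness of $\K$. The second aim is to prove the corresponding statement for \eqref{full} itself, for all time and with no error term in \eqref{model}. Under the same conditions and for small $\epsilon$ and $\mu$, Theorem~\ref{thm:full} shows that the $n$-torus is replaced by the $(n+1)$-dimensional set $\K\times\Sone$. For these rings this answers the question on cluster solutions: every type of symmetric cluster solution occurs as a stable orbit, and there is no other stable orbit near the cycles.

Two ingredients of the proof are not new. The trapping of each phase difference between the extrema of $H$ was observed for the undelayed, two-way Kuramoto ring in \cite{GDFZ}. Our Lyapunov functional is of a type familiar from equations of Cooke--Yorke and Volterra form \cite{CY,Londen}. The main new step is to show that the slip times of the links can be prescribed freely and that they determine the solution.

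Section~\ref{sec:model} introduces the assumptions and the complex $\K$, and lists the locked solutions. Section~\ref{sec:stab} contains the linear theory. The two theorems are proved in Section~\ref{sec:attr}, and the Morris--Lecar example is revisited in Section~\ref{sec:ML}. Section~\ref{sec:conc} discusses the scope of the results. The estimates linking \eqref{full} to \eqref{phase} are in the Appendix.

\section{Phase Model}\label{sec:model}

Let $\mathbf Z$ be the $2\pi$-periodic solution of $\mathbf Z'=-D\F(\gamma)^T\mathbf Z$ with $\mathbf Z\cdot\gamma'=1$. The interaction function is
\[
H(y)=\frac1{2\pi}\int_0^{2\pi}\mathbf Z(s)\cdot\G\big(\gamma(s),\gamma(s+y)\big)\,ds .
\]
In \eqref{phase} we regard $\eta>0$ and $\zeta\in\R$ as independent parameters.

A solution is \emph{complete} if it is defined for all $t\in\R$. The global attractor of a dissipative delay equation consists of the history segments of its bounded complete solutions. Since backward continuation need not be unique, we always take the attractor to be the set of these solutions themselves. It carries the topology of locally uniform convergence, and the flow is time translation.

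Lift the phases to $\R$ and define the \emph{lag} of the $i$th link by
\begin{equation}\label{lag}
y_i(t)=\varphi_{i-1}(t-\eta)-\varphi_i(t)-\zeta .
\end{equation}
Along a complete solution of \eqref{phase},
\begin{gather}
\dot y_i(t)=H(y_{i-1}(t-\eta))-H(y_i(t)),\label{yeq}\\
\sum_{i=1}^n\Big(y_i(t)+\int_{t-\eta}^tH(y_i(s))\,ds+\zeta\Big)=0.\label{cons}
\end{gather}
The vector $y$ determines $\varphi$ up to a common rotation. A change of lifts adds to $y$ an arbitrary element of $2\pi\Lambda$, where
\[
\Lambda=\{k\in\Z^n:\Sigma k=0\},\qquad \Sigma k:=k_1+\dots+k_n .
\]
Hence the attractor of \eqref{phase} modulo rotation is the set $\A_0$ of lag vectors of complete solutions, modulo $2\pi\Lambda$. It is compact, because $\dot y$ and $\sum y_i$ are bounded.

Our first two assumptions are mild.
\begin{itemize}
\item[(A1)] $H$ attains its minimum $m$ and its maximum $M$ once per period, at points $\alpha$ and $\beta$ respectively, with $\alpha<\beta<\alpha+2\pi$.
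\item[(A2)] Neither of the numbers
\[
N_-=\frac n{2\pi}(\alpha+\eta m+\zeta),\qquad N_+=\frac n{2\pi}(\beta+\eta M+\zeta)
\]
is an integer, and the number $N$ of integers between them exceeds $n$.
\end{itemize}
The inequality $N>n$ holds as soon as $\eta(M-m)\ge3\pi$. Put $I=(\alpha,\beta)$ and $J=(\beta,\alpha+2\pi)$. The third assumption is that $H$ is unimodal.
\begin{itemize}
\item[(A3)] $H'>0$ on $I$ and $H'<0$ on $J$.
\end{itemize}
In this case let $p:[m,M]\to\bar I$ and $q:[m,M]\to\bar J$ be the inverse branches of $H$, and set
\[
L_r(\omega)=(n-r)p(\omega)+rq(\omega)+n\eta\omega+n\zeta,\qquad r=0,\dots,n.
\]
\begin{itemize}
\item[(A4)] For each $r$, $L_r'(\omega)>0$ whenever $m<\omega<M$ and $L_r(\omega)\in2\pi\Z$.
\end{itemize}

For $k\in\Z^n$ and $S\subset\{1,\dots,n\}$ with $r$ elements, define an open $r$-dimensional \emph{cell} and an open \emph{box} by
\begin{align*}
C(k,S)&=\{x:\ k_i<x_i<k_i+1\text{ for }i\in S,\ \ x_i=k_i\text{ for }i\notin S\},\\
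B(k,S)&=\{y:\ y_i\in J+2\pi k_i\text{ for }i\in S,\ \ y_i\in I+2\pi k_i\text{ for }i\notin S\}.
\end{align*}
The equilibria of \eqref{model} are the centres of the cells, and each cell is the unstable manifold of its centre. Let $\widetilde\K$ be the union of the cells all of whose vertices $v$ satisfy $N_-<-\Sigma v<N_+$, and put
\[
\K=\widetilde\K/\Lambda .
\]
Thus $C(k,S)\subset\widetilde\K$ if and only if
\begin{equation}\label{incl}
N_-+r<-\Sigma k<N_+ .
\end{equation}
The complex $\K$ is compact and has $\binom nr(N-r)$ cells of dimension $r$. Up to translation it depends only on $n$ and $N$. Since $N>n$, a cell of dimension $r<n$ can be extended within $\widetilde\K$, upwards or downwards, in any direction $i\notin S$. So $\K$ is the union of its closed $n$-cubes.

The phase-locked solutions $\varphi_i=\omega t+\psi_i$ correspond to the constant solutions of \eqref{yeq}--\eqref{cons}, through $\psi_{i-1}-\psi_i=y_i+\eta\omega+\zeta$. We identify them with their lag vectors.

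\begin{proposition}[Phase-locked solutions]\label{prop:locked}
Assume (A1)--(A4). Every locked solution lies in a box. The box $B(k,S)$ contains exactly one locked solution if $C(k,S)\subset\widetilde\K$, and none otherwise. Each locked solution satisfies
\begin{equation}\label{drift}
n\eta+\sum_{i=1}^n\frac1{H'(y_i)}>0 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{yeq}, all $H(y_i)$ have a common value $\omega$. If $\omega$ were $m$ or $M$, then \eqref{cons} would make $N_-$ or $N_+$ an integer. So $y$ lies in a box $B(k,S)$, and \eqref{cons} reads $L_r(\omega)=-2\pi\Sigma k$. By (A4), $L_r$ crosses this level upwards at every root. There is therefore at most one root, and there is one exactly when $L_r(m)<-2\pi\Sigma k<L_r(M)$. Since $L_r(m)=2\pi(N_-+r)$ and $L_r(M)=2\pi N_+$, this is \eqref{incl}. The left side of \eqref{drift} equals $L_r'(\omega)$.
\end{proof}

For large delay, (A2) and (A4) exclude few phase shifts.

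\begin{proposition}\label{prop:typical}
Assume (A1), (A3) and $\eta(M-m)\ge3\pi$. The set of $\zeta\in[0,2\pi)$ for which (A2) or (A4) fails has measure at most
\[
\tfrac12n(n+1)\,\big|\{y\in J:|H'(y)|\le1/\eta\}\big| .
\]
This tends to zero as $\eta\to\infty$, and it is $\bigO(1/\eta)$ if $H''(\alpha)H''(\beta)\ne0$.
\end{proposition}

\begin{proof}
Condition (A2) fails for finitely many $\zeta$. On the set $E_r=\{L_r'\le0\}$, which does not depend on $\zeta$, we have $|q'|\ge\eta$ and $|L_r'|\le r|q'|$. Hence
\[
|L_r(E_r)|\le r\int_{\{|q'|\ge\eta\}}|q'|\,d\omega=r\,\big|\{y\in J:|H'(y)|\le1/\eta\}\big| .
\]
The parameter $\zeta$ only translates $L_r$ by $n\zeta$, and multiplication by $n$ preserves measure on the circle. Summing over $r$ gives the bound.
\end{proof}

\begin{remark}\label{rem:pair}
For $n=2$, the equalities $N_\pm\in\Z$, $L_2'=0$ and $L_1'=0$ are the bifurcation conditions (1), (2) and (3) of \cite[Section 3.1]{AC}. If moreover $H=\sin$, the excluded shifts are those for which $\pi/2+\zeta$ or $\pi/2-\zeta$ lies, modulo $\pi$, in the interval $[\eta,\sqrt{\eta^2-1}+\arcsin(1/\eta)]$. Its length is asymptotic to $1/(2\eta)$.
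\end{remark}

\section{Stability}\label{sec:stab}

Both the linearization of \eqref{phase} and the equation for the difference of two solutions have the form
\begin{equation}\label{lin}
\dot u_i=a_i(t)\,w_i,\qquad w_i(t):=u_{i-1}(t-\eta)-u_i(t).
\end{equation}

\subsection{Phase-locked solutions}

At a locked solution the coefficients $a_i=H'(y_i)$ are constant, and the characteristic equation is
\begin{equation}\label{char}
\Delta(\lambda):=\prod_{i=1}^n\Big(1+\frac\lambda{a_i}\Big)-e^{-n\eta\lambda}=0 .
\end{equation}
For $n=2$ this equation was studied in \cite{AC}. We need the exact number of unstable roots.

\begin{proposition}\label{prop:roots}
Assume (A1)--(A4), and consider a locked solution in $B(k,S)$, where $S$ has $r$ elements. The only root of \eqref{char} on the imaginary axis is the simple root $0$. There are exactly $r$ roots with positive real part, and they are simple.
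\end{proposition}

\begin{proof}
We have $\Delta(0)=0$, and $\Delta'(0)>0$ by \eqref{drift}. At every other point of the imaginary axis the product in \eqref{char} has modulus greater than one. Replace $e^{-n\eta\lambda}$ by $se^{-n\eta\lambda}$ with $0\le s<1$. By Rouch\'e's theorem the new equation has $r$ roots in the right half-plane, and they are bounded uniformly in $s$. As $s\uparrow1$, the only root that approaches the axis is asymptotic to $-(1-s)/\Delta'(0)$, so it comes from the left. Hence $\Delta$ has $r$ roots with positive real part.

A multiple root satisfies $n\eta+\sum(\lambda+a_i)^{-1}=0$, and taking imaginary parts shows that it is real. Suppose that it is positive. All negative $a_i$ have the same value $b$, so $0<\lambda<-b$. On $[0,-b)$ the roots of $\Delta$ are the zeros of $n\eta\lambda+\sum\log(1+\lambda/a_i)$. This function is strictly concave and vanishes at $0$, so it has no positive double zero.
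\end{proof}

\subsection{Time dependent coefficients}

The next result is a maximum principle for \eqref{lin}. It makes no assumption on the signs of the coefficients.

\begin{proposition}\label{prop:max}
Let the $a_i$ be bounded and continuous on $\R$, with limits $a_i^+\neq0$ at $+\infty$ such that $n\eta+\sum1/a_i^+>0$. Let $u$ be a complete solution of \eqref{lin} such that
\begin{enumerate}
\item[i.] $w(t)\to0$ as $t\to\pm\infty$;
\item[ii.] $w_i(t)=0$ whenever $a_i(t)=0$.
\end{enumerate}
Then all $u_i$ are equal to one constant.
\end{proposition}

\begin{proof}
Put $\kappa=\eta+\frac1n\sum1/a_i^+>0$. There are numbers $b_i$, indexed modulo $n$, with $b_i-b_{i-1}+\eta+1/a_i^+=\kappa$. Choose $T$ such that $a_i(t)\ne0$ and
\[
b_i-b_{i-1}+\eta+1/a_i(t)>0\qquad\text{for all }i\text{ and }t\ge T .
\]
For $\delta>0$ let $f_i(t)=u_i(t)-\delta(t+b_i)$. By (i), $u(t)=o(t)$, so $f_i(t)$ has a maximum over all $i$ and all $t\ge T-\eta$. If it were attained at $(i,t)$ with $t\ge T$, then $a_i(t)w_i(t)=\delta$, and
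\[
f_{i-1}(t-\eta)-f_i(t)=\delta\big(1/a_i(t)+\eta+b_i-b_{i-1}\big)>0,
\]
which is impossible. So it is attained in $[T-\eta,T]$. Letting $\delta\to0$, we find that the supremum of the $u_i(t)$ over $t\ge T-\eta$ is attained in the same interval.

Now fix $t_0\le T-\eta$. The supremum of the $u_i(t)$ over $t\ge t_0$ is attained, say at $(i,t)$. If $t\ge t_0+\eta$, then $a_i(t)w_i(t)=\dot u_i(t)=0$, and so $w_i(t)=0$ by (ii). The supremum is then also attained at $(i-1,t-\eta)$. After finitely many steps we reach $[t_0,t_0+\eta]$. The same argument applies to $-u$.

Thus all values of all components on $[t_0,\infty)$ lie between the extreme values on $[t_0,t_0+\eta]$. The gap between these extremes tends to zero as $t_0\to-\infty$, because $w$ and $\dot u$ do.
\end{proof}

For the full model we need to replace (i) by a growth condition.

\begin{proposition}\label{prop:growth}
Assume (A1)--(A4). There is $\sigma>0$ with the following property. Suppose that the $a_i$ are continuous and that, at each of $+\infty$ and $-\infty$, they converge to the coefficients of a locked solution. Then every complete solution of \eqref{lin} with $u=\bigO(e^{\sigma|t|})$ satisfies $w(t)\to0$ as $t\to\pm\infty$.
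\end{proposition}

\begin{proof}
The quantity $Q(t)=\sum_i\big(w_i(t)+\int_{t-\eta}^ta_iw_i\,ds\big)$ vanishes identically. Hence $w$ solves
\begin{equation}\label{damped}
\dot w_i=a_{i-1}(t-\eta)w_{i-1}(t-\eta)-a_i(t)w_i(t)-Q(t)/n .
\end{equation}
Every solution of \eqref{damped} satisfies $\dot Q=-Q$. Consider \eqref{damped} with the constant coefficients of a locked solution, and a solution $e^{\lambda t}\xi$ with $\operatorname{Re}\lambda=0$. Then $Q=0$. If $\lambda\ne0$, then $\Delta(\lambda)\ne0$ gives $\xi=0$. If $\lambda=0$, the $a_i\xi_i$ have a common value $c$ and $Q=c\Delta'(0)$, so again $\xi=0$. There are finitely many sets of constant coefficients, so for some $\sigma>0$ none of these equations has a characteristic root in $|\operatorname{Re}\lambda|\le2\sigma$.

Each limiting equation therefore has a Green's function $\mathcal G(t)=\bigO(e^{-2\sigma|t|})$, and convolution with $\mathcal G$ gives the unique solution of the inhomogeneous equation in the class $\bigO(e^{\sigma|t|})$; see \cite{HVL}. Multiply $w$ by a smooth cutoff that equals one near $+\infty$ and is supported where the coefficients are close to their limits. The product $\hat w$ satisfies $\hat w=\mathcal G*(h+P\hat w)$, where $h$ has compact support and $P$ is a delay operator with uniformly small coefficients. This equation is a contraction both in the class $\bigO(e^{\sigma|t|})$ and in the class $\bigO(e^{-\sigma|t|})$. Hence $\hat w$ belongs to the latter. The argument at $-\infty$ is the same.
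\end{proof}

\section{The Attractor}\label{sec:attr}

\subsection{Phase slips}

Let $E=\{\alpha,\beta\}+2\pi\Z$. Call a continuous function $\R\to\R$ \emph{simple} if either it never meets $E$, or it meets $E$ exactly once and passes there from a translate of $J$ into a translate of $I$. In the second case we say that it \emph{slips} at that time. Translates are always by multiples of $2\pi$.

\begin{proposition}\label{prop:simple}
Assume (A1) and (A2). Each lag $y_i$ of a complete solution of \eqref{phase} is simple.
\end{proposition}

\begin{proof}
Consider any solution of a scalar equation
\begin{equation}\label{scalar}
\dot y=v(t)-H(y),\qquad m\le v(t)\le M .
\end{equation}
We have $\dot y\le C|y-\beta|$ and $\dot y\ge-C|y-\alpha|$. By Gronwall's inequality, each of the conditions $y\le\beta$, $y<\beta$, $y\ge\alpha$, $y>\alpha$, and each of their translates, persists forward in time. So if $y(t_0)=\beta$, then
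\begin{equation}\label{trap}
\beta\le y<\alpha+2\pi\ \text{ for }t\le t_0,\qquad \alpha<y\le\beta\ \text{ for }t\ge t_0 .
\end{equation}
In particular $y$ takes no other value in $E$, and $\{t:y(t)=\beta\}$ is an interval. The corresponding statements hold at every point of $E$.

Each $y_i$ solves an equation of the form \eqref{scalar}, so it remains to show that this interval is a point. Suppose that $y_i\in\beta+2\pi\Z$ on an interval $T$ of positive length. By \eqref{yeq} and (A1), $y_{i-1}\in\beta+2\pi\Z$ on $T-\eta$. Going round the ring repeatedly, we find that every lag lies in $\beta+2\pi\Z$ at arbitrarily negative times, and hence on a half-line. Then \eqref{cons} gives $N_+\in\Z$, contrary to (A2). The case of $\alpha$ leads in the same way to $N_-\in\Z$.
\end{proof}

Match the intervals and points of the $y$-axis with those of the $x$-axis as follows, for $j\in\Z$:
\[
\begin{array}{c|cccc}
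y&\alpha+2\pi j&I+2\pi j&\beta+2\pi j&J+2\pi j\\ \hline
x&j-\frac14&(j-\frac14,\,j+\frac14)&j+\frac14&(j+\frac14,\,j+\frac34)
\end{array}
\]
For a simple function $y$ there is exactly one solution $x(t)$ of $\dot x=-\sin2\pi x$ that matches $y(t)$ for all $t$. If $y$ does not slip, it is the constant $j$ or $j+\frac12$. If $y$ slips, it is the solution that passes through the matching point at the time of the slip. We call $x(0)$ the \emph{label} of $y$.

\begin{lemma}\label{lem:label}
If simple functions converge locally uniformly to a simple function $y$, then their labels converge to the label of $y$.
\end{lemma}

\begin{proof}
The labels are bounded. Let $x^*(t)$ be a limit of the matching solutions along a subsequence. Whenever $y(t)\notin E$, the point $x^*(t)$ lies in the closure of the interval matching $y(t)$. If $y$ slips, continuity forces $x^*$ to be at the matching point at that time. If not, $x^*$ stays in one closed interval for all time, so it is the equilibrium in that interval.
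\end{proof}

Write $\Pi(y)$ for the vector of labels of $y_1,\dots,y_n$. We obtain a continuous map
\[
\Pi:\A_0\to\R^n/\Lambda
\]
that carries time translation to the flow of \eqref{model}. From the table,
\begin{equation}\label{cellbox}
\Pi(y)\in C(k,S)\quad\Longleftrightarrow\quad y(t)\in B(k,S)\text{ for all sufficiently negative }t .
\end{equation}

\begin{proposition}\label{prop:limits}
Assume (A1)--(A4). The lag vector of every complete solution of \eqref{phase} converges to a locked solution as $t\to-\infty$ and as $t\to+\infty$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:simple}, $y$ is bounded. By \eqref{yeq}, the bounded function
\[
V(t)=\sum_{i=1}^n\Big(\int_0^{y_i(t)}H(s)\,ds+\frac12\int_{t-\eta}^tH(y_i(s))^2ds\Big)
\]
satisfies $\dot V=-\frac12\sum\dot y_i^2$. So $\dot y$ is square integrable and uniformly continuous, and it tends to zero at both ends. Every limit point of $y(t)$ is therefore a constant solution of \eqref{yeq}--\eqref{cons}. Near each end $y$ stays in a single box, and by Proposition~\ref{prop:locked} the closure of that box contains at most one such solution.
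\end{proof}

\subsection{The phase model}

\begin{theorem}\label{thm:phase}
\begin{enumerate}
\item[i.] Under (A1) and (A2), the image of $\Pi$ contains $\K$.
\item[ii.] Under (A1)--(A4), $\Pi$ is a homeomorphism of $\A_0$ onto $\K$. It conjugates the flow on the global attractor of \eqref{phase}, modulo rotation, to the flow of \eqref{model} on $\K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The image is compact and $\K$ is the union of its closed $n$-cubes. It is therefore enough to realize the points of an $n$-cell $C(k,\{1,\dots,n\})\subset\widetilde\K$ that have no coordinate equal to $k_i+\frac12$. In other words, given arbitrary times $t_i\in\R$ and endpoints $c_i$ of $J+2\pi k_i$, we must find a complete solution with $y_i(t_i)=c_i$ for all $i$.

As in \cite{PYPT}, we move all the delay into one link by putting $\hat y_i(t)=y_i(t+i\eta)$ for $i=1,\dots,n$. The problem becomes
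\begin{equation}\label{chain}
\frac{d\hat y_i}{dt}=v_{i-1}-H(\hat y_i),\qquad v_i=H(\hat y_i),\qquad \hat y_i(t_i-i\eta)=c_i,
\end{equation}
together with
\begin{equation}\label{close}
v_0(t+n\eta)=v_n(t),\qquad Q(t):=\sum_{i=1}^n\hat y_i(t)+\int_t^{t+n\eta}v_0\,ds+n\zeta=0 .
\end{equation}
Indeed, given a solution of \eqref{chain}--\eqref{close} on $\R$, let $\varphi_0$ be a primitive of $v_0$ and define $\varphi_1,\dots,\varphi_n$ successively by \eqref{lag}. Then $\dot\varphi_i=H(y_i)$, and $Q=0$ says that $\varphi_n=\varphi_0$.

Fix $T$ with $-T<t_i-i\eta$ for all $i$. Given $\omega\in[m,M]$ and a continuous function $v:[-T,\infty)\to[m,M]$, set
\[
v_0(t)=\omega\ \text{ on }[-T,-T+n\eta),\qquad v_0(t)=v(t-n\eta)\ \text{ afterwards}.
\]
Solve the scalar problems \eqref{chain} on $[-T,\infty)$ for $i=1,\dots,n$ in turn. Let $\omega^*$ be the point of $[m,M]$ nearest to $\omega-Q(-T)$. The map $(v,\omega)\mapsto(v_n,\omega^*)$ is continuous for locally uniform convergence, and $v_n$ has a Lipschitz constant that depends only on $H$. By the Schauder--Tychonoff theorem it has a fixed point.

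By \eqref{trap} and its analogue at $\alpha$, we have $\hat y_i(-T)\in\bar J+2\pi k_i$. With \eqref{incl} this gives
\[
Q(-T)\ge2\pi(N_++\Sigma k)>0\ \text{ if }\omega=M,\qquad
Q(-T)\le2\pi(N_-+n+\Sigma k)<0\ \text{ if }\omega=m .
\]
At a fixed point, $Q(-T)>0$ would force $\omega=m$, and $Q(-T)<0$ would force $\omega=M$. Hence $Q(-T)=0$. The first equation of \eqref{close} holds for $t\ge-T$, and it makes $Q$ constant. Letting $T\to\infty$ along a subsequence, we obtain a solution of \eqref{chain}--\eqref{close} on $\R$.

(ii) If $\Pi(y)\in C(k,S)$, then $B(k,S)$ contains the locked solution $y(-\infty)$, by \eqref{cellbox} and Propositions~\ref{prop:limits} and \ref{prop:locked}. Hence $C(k,S)\subset\widetilde\K$, and the image of $\Pi$ is exactly $\K$.

Let $\varphi$ and $\tilde\varphi$ be complete solutions with the same image, lifted so that their labels agree in $\R^n$. Then $u=\varphi-\tilde\varphi$ solves \eqref{lin} with
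\[
w=y-\tilde y,\qquad a_i=\int_0^1H'(\tilde y_i+sw_i)\,ds .
\]
At each time, either $y_i$ and $\tilde y_i$ lie in the same translate of $I$ or $J$, and then $a_i\ne0$ by (A3), or they equal the same point of $E$, and then $w_i=0$. The two solutions start in the same box and end in the same box, so they have the same limits. Thus $w\to0$ at both ends, and the limits $a_i^+$ satisfy \eqref{drift}. Proposition~\ref{prop:max} gives $y=\tilde y$. So $\Pi$ is a continuous bijection between compact metric spaces.
\end{proof}

\begin{remark}\label{rem:window}
Suppose that (A1)--(A3) hold, that $H''(\alpha)H''(\beta)\ne0$, and that $\eta$ is sufficiently large. If $L_r'(\omega)\le0$, then $\omega$ is within $\bigO(\eta^{-2})$ of $m$ or $M$, and $L_r(\omega)$ is within $\bigO(1/\eta)$ of $L_r(m)$ or $L_r(M)$. So (A4) cannot fail in a box belonging to the subcomplex $\K'$ defined by $N_-+1<-\Sigma v<N_+-1$. The proof of injectivity uses only the boxes in which the solutions start and end. Hence, even without (A4), $\Pi$ maps $\Pi^{-1}(\K')$ homeomorphically onto $\K'$.
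\end{remark}

\subsection{The full model}

Fix $(\eta_0,\zeta_0)$ satisfying (A1)--(A4), and let $N_\pm$, $N$, $\K$ and $\sigma$ refer to these values. We call the parameters of \eqref{full} \emph{$\delta$-close} if
\[
0<\epsilon<\delta,\qquad|\mu|<\delta,\qquad|\eta-\eta_0|<\delta,\qquad|\zeta-\zeta_0|<\delta,
\]
where $\eta=\epsilon\tau$ and $\zeta$ is a suitable representative of $\tau$ modulo $2\pi$. A sequence of parameters is \emph{admissible} if its terms are $\delta$-close with $\delta\to0$.

Let $\U$ be the closed neighbourhood of $\gamma$ constructed in the Appendix. It depends only on $\F$, and $\U^n$ is forward invariant for small $\epsilon$ and $\mu$. Let $\A$ be the compact set of complete solutions of \eqref{full} with values in $\U^n$. For such a solution let $\theta_i$ be the asymptotic phase of $\X_i$. Put $\varphi_i(t)=\theta_i-t/\epsilon$, where $t=\epsilon\rho$, and define the lags by \eqref{lag}.

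\begin{theorem}\label{thm:full}
Let $(\eta_0,\zeta_0)$ satisfy (A1)--(A4). There is $\delta>0$ such that, for all $\delta$-close parameters, there is a homeomorphism
\[
(x,\theta_1):\A\to\K\times\Sone
\]
under which the solutions of \eqref{full} satisfy
\begin{equation}\label{normal}
\frac{dx_i}{d\rho}=-\epsilon\sin2\pi x_i\quad(i=1,\dots,n),\qquad\frac{d\theta_1}{d\rho}=1+\bigO(\epsilon).
\end{equation}
\end{theorem}

\begin{proof}
A lag of the phase model may slip with zero speed, so the lags of \eqref{full} need not be simple. We use instead their averages
\[
\bar y_i(t)=\frac1{2\ell}\int_{t-\ell}^{t+\ell}y_i(s)\,ds,\qquad\ell>0.
\]

\emph{Step 1: definition of $x$.} Fix $\ell$. We claim that, if $\delta$ is small enough depending on $\ell$, then $\bar y_i$ has negative derivative whenever it is in $\beta+2\pi\Z$, and positive derivative whenever it is in $\alpha+2\pi\Z$. Suppose the first assertion fails along an admissible sequence. After translating time and changing lifts, Lemma~\ref{lem:avg} gives a complete solution of \eqref{phase} with $\bar y_i(0)=\beta$ and $y_i(\ell)\ge y_i(-\ell)$. But $y_i$ then equals $\beta$ at a point of $(-\ell,\ell)$, so $y_i(-\ell)>\beta>y_i(\ell)$ by Proposition~\ref{prop:simple}. This is a contradiction, and the case of $\alpha$ is the same.

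It follows that each $\bar y_i$ is simple. Let $x=\Pi(\bar y)$. By Lemma~\ref{lem:label} this defines a continuous map $\A\to\R^n/\Lambda$, and \eqref{normal} holds by construction and by \eqref{reduced}.

For small $\delta$ the image lies in $\K$. Otherwise, along an admissible sequence, $\bar y$ would stay for all sufficiently negative times in a box containing no locked solution. Since $\sum y_i$ is bounded, we may assume that the box is always the same. Translating far into the past and passing to the limit, we get a complete solution of \eqref{phase} with $\bar y$ in the closure of that box for all $t$. This contradicts Propositions~\ref{prop:limits} and \ref{prop:locked}.

\emph{Step 2: $(x,\theta_1)$ is injective for some $\ell$ and all small $\delta$.} Suppose not. Then there are $\ell_\nu\to0$, an admissible sequence of parameters for which Step 1 applies with $\ell_\nu$, and pairs of distinct solutions in $\A$ with the same image. Lift their phases $\theta^\nu$, $\tilde\theta^\nu$ so that the labels agree in $\R^n$ and $u^\nu=\theta^\nu-\tilde\theta^\nu$ satisfies $u_1^\nu(0)=0$. By Lemma~\ref{lem:est}, $u^\nu\not\equiv0$. It grows at most linearly, so $e^{-\sigma|t|}|u^\nu(t)|$ has a maximum at some time $s_\nu$. Put
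\[
U^\nu(t)=\frac{u^\nu(s_\nu+t)}{|u^\nu(s_\nu)|}.
\]
Then
\begin{equation}\label{Ubound}
|U^\nu(0)|=1,\qquad|U^\nu(t)|\le e^{\sigma(|s_\nu+t|-|s_\nu|)}\le e^{\sigma|t|}.
\end{equation}

From now on, translate all functions of time by $s_\nu$. After a common change of lifts and passage to a subsequence, the lag vectors $y^\nu$ and $\tilde y^\nu$ converge to lag vectors of complete solutions of \eqref{phase}. Their averages have the same limits, since $\ell_\nu\to0$. By Lemma~\ref{lem:label} the two limits have the same labels, so by Theorem~\ref{thm:phase} they are equal. Call the common limit $y$.

Subtract the equations \eqref{reduced} for the two solutions and use \eqref{eest}. This gives
\[
\dot U_i^\nu(t)=\int_0^1\Big(\partial_1g\;U_i^\nu(t)+\partial_2g\;U_{i-1}^\nu(t-\eta_\nu)\Big)ds+o(1)\,e^{\sigma|t|}.
\]
Here the derivatives of $g$ are evaluated at $(\vartheta,\ \vartheta+sy_i^\nu+(1-s)\tilde y_i^\nu)$, where $\vartheta=s\theta_i^\nu+(1-s)\tilde\theta_i^\nu$. So the $U^\nu$ are locally equi-Lipschitz, and a subsequence converges to a function $U$. The means over $\vartheta$ of $\partial_1g(\vartheta,\vartheta+y_i)$ and $\partial_2g(\vartheta,\vartheta+y_i)$ are $-H'(y_i)$ and $H'(y_i)$. Applying Lemma~\ref{lem:avg}(i) for each $s$, and then dominated convergence, we obtain
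\[
\dot U_i=H'(y_i)W_i,\qquad W_i(t)=U_{i-1}(t-\eta_0)-U_i(t).
\]

Suppose that $H'(y_i(t_i))=0$, that is, $y_i$ slips at $t_i$. Then the averages of $y_i^\nu$ and $\tilde y_i^\nu$ pass through the same point of $E$ at a common time, which tends to $t_i$. Hence $y_i^\nu-\tilde y_i^\nu$ vanishes within $\ell_\nu$ of that time. This difference is a positive multiple of $U^\nu_{i-1}(t-\eta_\nu)-U^\nu_i(t)$, so $W_i(t_i)=0$.

By Propositions~\ref{prop:limits} and \ref{prop:growth}, $W\to0$ at both ends. Proposition~\ref{prop:max} now shows that all $U_i$ equal one constant, which is nonzero by \eqref{Ubound}. If $s_\nu$ has a bounded subsequence, this contradicts $U_1^\nu(-s_\nu)=0$. Otherwise we may assume $s_\nu\to\pm\infty$. Then \eqref{Ubound} gives $|U(t)|\le e^{\pm\sigma t}$ for all $t$, which is again impossible. We fix an $\ell$ for which injectivity holds.

\emph{Step 3: $(x,\theta_1)$ is surjective.} Let $C$ be an $r$-cell of $\K$ with centre $c$. Lemma~\ref{lem:per} gives a periodic orbit whose lags stay in the corresponding box and which has $r'\ge r$ Floquet multipliers outside the unit circle. This orbit is mapped onto $\{c\}\times\Sone$.

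Fix a point of the orbit, and consider the solution map over a multiple of the period exceeding $\tau$. Its derivative at this fixed point is compact, so the point has an $r'$-dimensional strong unstable manifold \cite{HVL,CHT}. This gives a continuous, injective $r'$-parameter family of solutions in $\A$ that are asymptotic to the chosen periodic solution as $\rho\to-\infty$. Small time translations add one more parameter. The family remains injective, because the translation can be read off at $-\infty$.

By \eqref{cellbox} and Step 2, this $(r'+1)$-parameter family is mapped continuously and injectively into the $(r+1)$-manifold $C\times\Sone$. By invariance of domain, $r'=r$ and the image is open. The point of the orbit was arbitrary, so the image of $\A$ contains $O\times\Sone$ for some neighbourhood $O$ of $c$ in $C$.

Finally let $x\in C$. Its backward orbit under \eqref{model} reaches a point of $O$. The solutions over that point form a circle on which $\theta_1$ has degree one. Time translation is a homotopy that carries this circle into the set of solutions over $x$. So $\theta_1$ takes every value there.

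The map is thus a continuous bijection of the compact space $\A$ onto $\K\times\Sone$.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:full}, the following hold for \eqref{full} in $\U^n$.
\begin{enumerate}
\item[i.] There is one periodic orbit for each cell of $\K$, and no other. Exactly $\binom nr(N-r)$ of them have $r$ multipliers outside the unit circle. Every solution converges to one of these orbits.
\item[ii.] There is a connection from the orbit of a cell $C$ to the orbit of another cell $C'$ if and only if $C'$ is a face of $C$.
\item[iii.] The $N$ orbits of the vertices are orbitally asymptotically stable, and all the others are unstable.
\item[iv.] Suppose that \eqref{full} is invariant under cyclic permutation of the oscillators, as it is for $\mu=0$. Then the stable orbits are symmetric cluster solutions
\[
\X_{i-1}(\rho)=\X_i(\rho+jT_j/n),
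\]
one for each integer $j\in(N_-,N_+)$, where $T_j$ is the period. Every residue of $j$ modulo $n$ occurs at least $\lfloor N/n\rfloor\ge1$ times.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{normal}, the periodic orbits are the circles over the equilibria of \eqref{model}. Their multipliers were counted in Step 3, and (ii) is read off from \eqref{model}. The limits of the forward translates of any solution form an internally chain transitive subset of $\A$ \cite{HSZ}. Its image in $\K$ is chain transitive for a gradient flow with finitely many equilibria, so it is a single equilibrium. This proves (i).

The orbits of cells of positive dimension are unstable by (ii). Suppose the orbit of a vertex were unstable. Take solutions that start closer and closer to it, and translate each to the first time at which it reaches a fixed small distance from the orbit. A limit is a complete solution, different from the orbit, that stays near it for all negative time and hence tends to it at $-\infty$. This is impossible, because a vertex is a sink of \eqref{model}. Stability and (i) give (iii).

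A cyclic permutation of the oscillators permutes the coordinates of $x$, so it fixes each vertex modulo $\Lambda$. It therefore acts on the orbit of a vertex $k$ as a time shift by a multiple of $1/n$ of the period. For the corresponding locked solution, $\psi_{i-1}-\psi_i\equiv L_0(\omega)/n=2\pi j/n$ with $j=-\Sigma k$. By Lemma~\ref{lem:per} this identifies the shift.
\end{proof}

\section{Application to Morris--Lecar oscillators}\label{sec:ML}

Condition (A3) can be checked from Fourier coefficients. Let $A_j$ be the amplitude of the $j$th harmonic of $H$, and put $S_1=\sum_{j\ge2}jA_j$ and $S_2=\sum_{j\ge2}j^2A_j$. Suppose that
\begin{equation}\label{crit}
S_1^2+S_2^2<A_1^2 .
\end{equation}
If the higher harmonics are multiplied by any $s\in[0,1]$, then $H'$ and $H''$ have no common zero. So $H$ has exactly two critical points per period, both nondegenerate, as it does for $s=0$.

The four-mode interaction functions $H_I$ and $H_{II}$ used in \cite{AC} were computed in \cite{CK} for two parameter sets of the Morris--Lecar model. Their coefficients give the following values, rounded to two decimals:
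\[
\begin{array}{c|ccc}
&A_1&S_1&S_2\\ \hline
H_I&5.59&2.04&4.72\\
H_{II}&1.68&0.23&0.49
\end{array}
\]
Both satisfy \eqref{crit}, and this is unaffected by the rescaling of time that makes the period $2\pi$. Hence Theorem~\ref{thm:phase} applies to both phase models for all large delays, apart from a fraction $\bigO(1/\eta)$ of the phase shifts.

For the pair, $\K$ has three kinds of cells.
\begin{itemize}
\item The $N$ vertices are the stable solutions. In order of frequency, they are alternately in-phase and anti-phase.
\item The $2(N-1)$ edges correspond to the out-of-phase solutions. Each is a saddle whose unstable manifold leads on one side to a stable in-phase solution, and on the other to a stable anti-phase solution of neighbouring frequency.
\item The $N-2$ squares correspond to the remaining in-phase and anti-phase solutions, which have two unstable directions.
\end{itemize}
For $N\ge4$ the squares tile an annulus. Thus the instability of all out-of-phase solutions, observed numerically in \cite{AC}, holds whenever (A1)--(A4) do. The two Morris--Lecar phase models have conjugate attractors whenever they satisfy these conditions with the same $N$.

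When the extrema of $H$ are nondegenerate, conditions (A1)--(A4) and the value of $N$ persist under $C^2$-small changes of $H$. At such parameters, dropping sufficiently small Fourier modes leaves the flow on the attractor unchanged up to conjugacy. We have checked (A3) only for the published truncations. To apply Theorem~\ref{thm:full} to the Morris--Lecar equations themselves, one needs (A3) for the exact interaction function.

\section{Conclusions}\label{sec:conc}

Under (A1)--(A4), each link of the ring slips at most once along a complete solution of the phase model, and the slip times are free coordinates on the attractor. In these coordinates the infinite-dimensional system becomes $n$ independent scalar equations. The same coordinates, with one phase added, describe all complete solutions of the physical model near the limit cycles when the coupling is weak. Increasing the delay only adds layers of cubes, and $N$ differs by less than one from $n(\beta-\alpha+\eta(M-m))/2\pi$.

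The results have the following limits.
\begin{itemize}
\item The bound on $\epsilon$ in Theorem~\ref{thm:full} depends on $(\eta_0,\zeta_0)$ and is not explicit.
\item For the exceptional phase shifts, Remark~\ref{rem:window} does not describe the outermost layers of the attractor.
\item For $H$ that is not unimodal, Theorem~\ref{thm:phase}(i) shows only that the flow on $\K$ is a factor of the flow on a compact invariant set.
\item The trapping argument uses the fact that each oscillator has one input, so other networks are covered only as small perturbations of the ring.
\end{itemize}
Proposition~\ref{prop:max} does not use unimodality. It may therefore be possible to describe the attractor for a general $H$ by recording the passages through all critical points.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Phase reduction}

The asymptotic phase $\Theta$ is smooth near $\gamma$, with $\nabla\Theta\cdot\F=1$ and $\nabla\Theta(\gamma)=\mathbf Z$ \cite{Guck}. Complete $\theta=\Theta(\X)$ to coordinates $(\theta,z)\in\Sone\times\R^{d-1}$ in which $\gamma=\{z=0\}$. The uncoupled equation becomes $\theta'=1$, $z'=f(\theta,z)$, with $f(\theta,0)=0$. Multiply $z$ by the square root of the periodic solution of the Lyapunov equation for $D_zf(\theta,0)$. We may then assume that, for some $c_0,z_0>0$,
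\begin{equation}\label{contr}
(z-\tilde z)\cdot\big(f(\theta,z)-f(\theta,\tilde z)\big)\le-c_0|z-\tilde z|^2\qquad\text{for }|z|,|\tilde z|\le z_0 .
\end{equation}
Let $\U=\{|z|\le z_0\}$. In slow time, \eqref{full} reads
\begin{equation}\label{reduced}
\dot\varphi_i=g(\theta_i,\theta_i+y_i)+e_i,\qquad\epsilon\dot z_i=f(\theta_i,z_i)+\epsilon h_i,
\end{equation}
where $g(\theta,\theta')=\mathbf Z(\theta)\cdot\G(\gamma(\theta),\gamma(\theta'))$. The terms $e_i$ and $h_i$ are smooth functions of $\mu$ and of the present and delayed coordinates, and $e_i$ vanishes when $\mu$ and all the $z$ arguments do. Write $\|u\|_\sigma=\sup_te^{-\sigma|t|}|u(t)|$. Below, the parameters are $\delta$-close with $\delta$ small, and $C$ does not depend on them.

\begin{lemma}\label{lem:est}
The set $\U^n$ is forward invariant. Solutions in $\A$ satisfy $|z|\le C\epsilon$ and $|e|\le C(\epsilon+|\mu|)$. For two of them, with any lifts of the phases and $u=\theta-\tilde\theta$,
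\begin{equation}\label{eest}
\|z-\tilde z\|_\sigma\le C\epsilon\|u\|_\sigma,\qquad\|e-\tilde e\|_\sigma\le C(\epsilon+|\mu|)\|u\|_\sigma .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{contr}, $\epsilon\frac d{dt}|z_i|\le-c_0|z_i|+C\epsilon$. This gives the invariance and the bounds on $z$ and $e$. Consequently $|f(\theta_i,\tilde z_i)-f(\tilde\theta_i,\tilde z_i)|\le C\epsilon|u_i|$, and
\[
\epsilon\frac d{dt}|z_i-\tilde z_i|\le-c_0|z_i-\tilde z_i|+C\epsilon e^{\sigma|t|}\big(\|u\|_\sigma+\|z-\tilde z\|_\sigma\big).
\]
Integrating from $-\infty$ and absorbing the last term yields the first estimate in \eqref{eest}. The second follows, because the derivatives of $e_i$ with respect to the phases are $\bigO(|z|+|\mu|)$.
\end{proof}

\begin{lemma}\label{lem:avg}
Consider an admissible sequence of parameters.
\begin{enumerate}
\item[i.] Suppose that the functions $\vartheta^\nu(t)-t/\epsilon_\nu$ are equi-Lipschitz and that continuous vector functions $\xi^\nu$ converge locally uniformly to $\xi$. If $\Gamma(\vartheta,\xi)$ is continuous and $2\pi$-periodic in $\vartheta$, with mean $\overline\Gamma(\xi)$, then $\int_a^b\Gamma(\vartheta^\nu,\xi^\nu)\,dt\to\int_a^b\overline\Gamma(\xi)\,dt$ for all $a<b$.
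\item[ii.] Choose a solution in $\A$ for each term of the sequence. After a change of lifts, a subsequence of the lag vectors converges locally uniformly to the lag vector of a complete solution of \eqref{phase} with parameters $(\eta_0,\zeta_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), divide $[a,b]$ into intervals of length $2\pi\epsilon_\nu$ and a shorter remainder. On each of them, $\xi^\nu$ and $\vartheta^\nu-t/\epsilon_\nu$ are constant up to a uniformly small error.

For (ii), $\dot\varphi^\nu$ is bounded by \eqref{reduced}, and hence so is $\sum y_i^\nu$. Choose the lifts so that $y^\nu(0)$ is bounded. Then the functions $\varphi_i^\nu-\varphi_1^\nu(0)$ converge locally uniformly along a subsequence. The mean of $g(\vartheta,\vartheta+y)$ is $H(y)$, so by (i) and Lemma~\ref{lem:est} the limit solves \eqref{phase}.
\end{proof}

The last lemma is the classical Lyapunov--Schmidt argument for weakly coupled oscillators, with $\eta$ and $\zeta$ treated as independent parameters.

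\begin{lemma}\label{lem:per}
Let $y^0\in B(k,S)$ be a locked solution of \eqref{phase} with parameters $(\eta_0,\zeta_0)$, where $S$ has $r$ elements. For small $\delta$, system \eqref{full} has a periodic solution in $\U^n$ whose lags tend uniformly to $y^0$, and whose period tends to $2\pi$, as $\delta\to0$. It has at least $r$ Floquet multipliers outside the unit circle.
\end{lemma}

\begin{proof}
Let $\mathcal L=d/ds-D\F(\gamma(s))$, acting from $C^1$ to $C^0$ functions of period $2\pi$, and let $\langle\mathbf Z,\xi\rangle$ be the mean of $\mathbf Z\cdot\xi$. The operator $\mathcal L$ is an isomorphism between the subspaces on which $\langle\mathbf Z,\cdot\rangle$ vanishes. We look for
\[
\X_i(\rho)=\mathbf Y_i(s),\qquad s=(1+\epsilon\omega)\rho+\psi_i,\qquad\mathbf Y_i=\gamma+\epsilon\xi_i,
\]
with $\langle\mathbf Z,\xi_i\rangle=0$ and $\psi_1=0$. Then $\X_{i-1}(\rho-\tau)=\mathbf Y_{i-1}(s+y_i)$, where $y_i=\psi_{i-1}-\psi_i-\eta\omega-\zeta$. After subtracting $\gamma'=\F(\gamma)$ and dividing by $\epsilon$, we obtain an equation that is $C^1$ in the unknowns and in $(\epsilon,\mu,\eta,\zeta)$. At $\epsilon=\mu=0$ it is
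\[
\mathcal L\xi_i+\omega\gamma'=\G\big(\gamma,\gamma(\cdot+y_i)\big).
\]
Pairing with $\mathbf Z$ gives $\omega=H(y_i)$, and the remaining part determines $\xi_i$. A null vector $(\psi',\omega')$ of the Jacobian of these $n$ equations satisfies $\omega'=H'(y_i^0)y_i'$ and $\sum y_i'=-n\eta_0\omega'$. By \eqref{drift} it is zero. The implicit function theorem gives the periodic solution.

Next we look for solutions of the variational equation of the form $e^{\epsilon\lambda\rho}(c_i\mathbf Y_i'+\epsilon\chi_i)(s)$, with $c\in\mathbb C^n$, $\chi_i$ periodic and $\langle\mathbf Z,\chi_i\rangle=0$. Subtract $c_i$ times the derivative of the equation for $\mathbf Y_i$, and divide by $\epsilon$. The result is
\[
\mathcal L\chi_i+\lambda c_i\gamma'-(e^{-\lambda\eta}c_{i-1}-c_i)\,D_2\G\big(\gamma,\gamma(\cdot+y_i)\big)\gamma'(\cdot+y_i)=\bigO(\epsilon+|\mu|)\big(|c|+\|\chi\|_{C^1}\big).
\]
The right side is linear in $(c,\chi)$ and analytic in $\lambda$, and the bound is uniform for bounded $\lambda$. Solve the projection onto the range of $\mathcal L$ for $\chi$, and then pair with $\mathbf Z$. This leaves the linear system
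\[
\lambda c_i-H'(y_i)(e^{-\lambda\eta}c_{i-1}-c_i)=\bigO(\epsilon+|\mu|)\,|c| .
\]
As $\delta\to0$, its determinant converges locally uniformly to $\Delta(\lambda)\prod H'(y_i^0)$. By Proposition~\ref{prop:roots} and Hurwitz's theorem, it has $r$ distinct bounded zeros with positive real part. They give $r$ distinct multipliers $\exp\big(2\pi\epsilon\lambda/(1+\epsilon\omega)\big)$ outside the unit circle.
\end{proof}

\end{document}
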